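# Efficient Human-Machine Learning Is Possible If and Only If One Player Can Be Explained

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine advises a human, the human decides, and neither sees the information or the policies of the other. Bordt and von Luxburg (2022) modelled this as a two-player contextual bandit and asked which assumptions permit efficient learning. We give a necessary and sufficient condition for binary recommendations and actions with arbitrary rewards. At least one player must have short *explanations*: codes for cases and policies from which the other player can reproduce what each policy would do. This holds whatever the players know about each other in advance, and also if they can briefly discuss every case. To prove necessity, we extract explanations from an arbitrary low-regret algorithm. We also determine two rates up to logarithmic factors. With short exact explanations, the worst-case regret is $T^{2/3}$. For opaque policy spaces whose growth function has degree $p\ge2$, it is $T^{p/(p+1)}$, whereas a single decision maker obtains $\sqrt T$.

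## 1 Introduction

When a program advises a doctor or a judge, there are two things to learn: which advice to give, and how to act on it. The two sides can know very different amounts about each other. For example:

1. A published scoring rule is applied to laboratory data that the doctor does not see.
2. Doctor and program look at the same image, but the program's candidate models are proprietary.
3. The program is a black box, but the doctor decides whether to follow it on the basis of a short checklist.

Bordt and von Luxburg (2022) introduced a bandit model for such problems. The machine has $N_1$ policies, the human has $N_2$, and they compete with the best pair. A single decision maker would need a number of rounds logarithmic in $N_1N_2$. They showed that two players can need a number linear in $N_1$. They recovered the logarithmic dependence under *policy space independence*, which says that the effects of the two policies on the reward are additive. They left open whether weaker assumptions suffice, and whether rich policy classes can be handled is a natural next question.

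A common proposal is that the machine should explain itself. But an algorithm might coordinate the two players without either ever being able to predict the other. We show that, up to polynomial factors, this cannot happen. Our main contributions are the following.

- **Explanations are necessary.** Any algorithm with small average regret after $T$ rounds yields explanations of length $O(T^3)$ for one of the two players (Theorem 3). The algorithm is unrestricted, and the players may converse.
- **Explanations are sufficient.** Explanations of length $k$ for either player allow learning in time polynomial in $k$ and $\ln(N_1N_2)$ (Theorem 4). The human only has to explain *when she relies on the machine*. Together, these results characterize efficient learning (Corollary 5).
- **The condition can be evaluated.** For known policy spaces, it says that one of two dual VC dimensions is small (Corollary 6). For arbitrary recommendation spaces, a machine can learn efficiently with every human exactly when the machine has short explanations (Corollary 7).
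- **The rate $\sqrt T$ is lost.** Regret of order $T^{2/3}$ can be unavoidable even with short exact explanations (Theorem 8). For opaque classes of VC dimension $d$, the minimax regret is $T^{1-1/(d+O(1))}$ (Theorem 9).

## 2 The model: Two players who know little about each other

### 2.1 Formal setup

We use the protocol of Bordt and von Luxburg (2022). In each round $t=1,\dots,T$, a triple $(x_t,z_t,Y_t)\in\mathcal X\times\mathcal Z\times[0,1]^A$ is drawn independently from an unknown distribution $\mathcal D$. The machine sees $x_t$ and sends a recommendation $r_t\in\mathcal R$. The human sees $r_t$ and $z_t$ and chooses $a_t\in A$. Both observe $a_t$ and $y_t=Y_t(a_t)$.

All spaces are finite, with $|\mathcal R|\ge2$ and $K=|A|\ge2$. None of our upper bounds on regret or explanation length depends on $|\mathcal X|$ or $|\mathcal Z|$.

The machine holds a policy space $\Pi_1\subseteq\mathcal R^{\mathcal X}$, and the human holds $\Pi_2\subseteq A^{\mathcal R\times\mathcal Z}$. The regret is
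$$\mathrm{Reg}_T=T\max_{f\in\Pi_1,\,g\in\Pi_2}\mathbb E\big[Y(g(f(x),z))\big]-\mathbb E\sum_{t=1}^Ty_t .$$

The *type* of a player is a pair $(\Pi,\mu)$, consisting of the policy space and the marginal distribution of that player's context. Prior knowledge is described by a family $\mathfrak M$ of machine types and a family $\mathfrak H$ of human types. The players agree on an algorithm and may share a random seed. Each is then given only their own policy space. The minimax regret is
$$R_T=R_T(\mathfrak M,\mathfrak H)=\inf_{\text{algorithms}}\ \sup\ \mathrm{Reg}_T,$$
where the supremum is over $(\Pi_1,\mu_1)\in\mathfrak M$, $(\Pi_2,\mu_2)\in\mathfrak H$ and all $\mathcal D$ with context marginals $\mu_1,\mu_2$.

We write $R_T^B\le R_T$ for the minimax regret when the players may also exchange $B$ free bits per round, in a prearranged order, before or after the action. Let $N_1,N_2$ be the largest sizes of the policy spaces, and put $\Lambda=\ln(2N_1N_2)$. The letters $c,C$ denote positive universal constants.

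Unless stated otherwise, we consider *treatment recommendations*, that is $\mathcal R=A=\{-1,1\}$. Every human policy then has the form
$$g(r,z)=\alpha_g(z)+\beta_g(z)\,r,$$
where $\alpha_g(z),\beta_g(z)\in\{-1,0,1\}$ and exactly one of them is nonzero. We call $\beta_g$ the *reliance rule*. It says whether the human follows, ignores or reverses the advice. When she ignores it, her decision is $\alpha_g(z)$.

### 2.2 Explanations

For a machine policy $\pi=f$, put $b_\pi=f$. For a human policy $\pi=g$, put $b_\pi=\beta_g$.

**Definition 1 (Explanation).** An $\varepsilon$-explanation of length $k\ge1$ for a family of types consists of

- a random seed $\omega$;
- a decoder $\mathrm{Dec}_\omega$ on $\{0,1\}^k\times\{0,1\}^k$, with values in $\mathcal R$ for the machine and in $\{-1,0,1\}$ for the human;
- a rule that uses $\omega$, the policy space $\Pi$ and a sample $S\sim\mu^k$ to build a map $\phi$ from contexts to $\{0,1\}^k$.

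For every type $(\Pi,\mu)$ in the family and every $\pi\in\Pi$, we require
$$\mathbb E_{\omega,S}\ \min_{\theta\in\{0,1\}^k}\ \mathbb P_{u\sim\mu}\big[\mathrm{Dec}_\omega(\theta,\phi(u))\ne b_\pi(u)\big]\le\varepsilon .$$
Let $k_{\mathfrak M}(\varepsilon)$ and $k_{\mathfrak H}(\varepsilon)$ be the smallest possible lengths, and let $k(\varepsilon)$ be the smaller of the two.

### 2.3 Discussion of the modelling assumptions

**Local and global explanations.** The string $\phi(u)$ describes a case, and $\theta$ describes a policy. The decoder does not know the type. One description of the case must serve all policies, so it also tells the recipient what the alternative policies would have done.

**Private information and opacity.** A family with a single policy space describes a transparent player. The family of all policy spaces of a given VC dimension describes an opaque one. Our characterization covers these and all intermediate cases, including assumptions on the context marginals.

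**Worst-case rewards.** We make no assumption on the rewards or on the dependence between the two contexts. Our necessity statements refer to this worst case.

## 3 Baselines for the explanation length

**Proposition 2 (Short and long explanations).**

1. We have $k_{\mathfrak M}(0)\le N_1$ and $k_{\mathfrak H}(0)\le2N_2$. If the policies of each human type share one reliance rule, then $k_{\mathfrak H}(0)\le2$.
2. Suppose that each machine type has unit vectors $w_f,\Phi(x)$, in any dimension, with $f(x)\langle w_f,\Phi(x)\rangle\ge\kappa>0$ for all $f,x$. Then $k_{\mathfrak M}(\varepsilon)\le C\kappa^{-2}\ln(2/\varepsilon)$ for $0<\varepsilon\le1$.
3. Suppose that some type has $s$ events of the form $\{b_\pi(u)=v\}$ that are independent and have probability $1/2$ under $\mu$. Then every $\frac1{10}$-explanation of its family has length at least $s/2$.

All proofs are in the Supplement. The length can thus be anything from constant to linear in the number of policies. Part 2 shows that a short explanation can exist even when both the context and the feature map are too large to transmit.

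## 4 A lower bound: Every efficient algorithm contains an explanation

**Theorem 3 (Explanations are necessary).** Let $\mathfrak M$ and $\mathfrak H$ be arbitrary families, and let $0<\varepsilon\le1$. If $R_T^B<\varepsilon^2T/64$, then
$$\min\{k_{\mathfrak M}(\varepsilon),\,k_{\mathfrak H}(\varepsilon)\}\le\frac{C(B+1)T^3}{\varepsilon^6}.$$

The algorithm may be interactive, encode messages in its actions, and use rules outside the policy spaces. The explanation is one-way and is built without seeing any rewards.

We now describe the proof, which is in Supplement A.2. Attach a hidden random label to each player's context, and let the correct action be the product of the two labels. To beat random guessing, the transcript must reveal that one player's string of labels is not uniform. This gives a weak predictor of that player's next label. The minimax theorem makes the predictor independent of the instance. A second application of the minimax theorem combines weak predictors into an explanation. The resulting description of a case is a list of transcripts of simulated interactions in which the case occurs.

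## 5 Efficient learning when one player can be explained

**Theorem 4 (Explanations are sufficient).** For every $\varepsilon\ge0$, with $k=k(\varepsilon)$,
$$R_T\le\varepsilon T+C\big(k(k+\Lambda)\big)^{1/3}T^{2/3}.$$
For arbitrary $\mathcal R$ and $A$, the same bound holds with $k=k_{\mathfrak M}(\varepsilon)$ and $CK$ in place of $C$.

The algorithm needs no side channel. The explainable player transmits descriptions of some past cases through ordinary play. The other player then evaluates all policy combinations.

When the human is the one who explains, the machine still does not know her own decisions $\alpha_g$. She therefore first learns a single fallback rule. This rule is nearly as good as each of her policies on the cases where that policy ignores the machine.

Let $T^*(\varepsilon)$ be the smallest $T$ with $R_T<\varepsilon T$. We call a sequence of problems *efficiently learnable* if $T^*(\varepsilon)$ is bounded by a fixed polynomial in $\Lambda$ and $1/\varepsilon$.

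**Corollary 5 (Characterization of efficient learning).** For $0<\varepsilon\le1$,
$$k(\varepsilon)\le\frac{C\,T^*(\varepsilon^2/64)^3}{\varepsilon^6}\qquad\text{and}\qquad T^*(2\varepsilon)\le\frac{C\,k(\varepsilon)\big(k(\varepsilon)+\Lambda\big)}{\varepsilon^3}.$$
Hence a sequence of problems is efficiently learnable if and only if $k(\varepsilon)$ is bounded by a polynomial in $\Lambda$ and $1/\varepsilon$. Allowing polynomially many free bits per round does not change this class of problems.

## 6 What the characterization says in special cases

### 6.1 Policy space independence

Suppose that policy space independence holds for all rewards when the two contexts are independent. Then $(f-f')(x)\,(\beta_g-\beta_{g'})(z)=0$ almost surely, for all $f,f',g,g'$. Up to null sets, either the machine has one policy or the human has one reliance rule. This form of independence therefore corresponds to explanations of constant length. Corollary 5 shows that it can be relaxed to polynomial length, and no further.

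### 6.2 Known policy spaces

Let both policy spaces be known, and let the marginals be arbitrary. For player $i$, consider the sets $\{u:b_\pi(u)=v\}$ with $\pi\in\Pi_i$. Their *dual VC dimension* $s_i$ is the largest number of these sets whose Venn diagram has no empty cell. Put $s=\min\{s_1,s_2\}$.

**Corollary 6 (Dual VC dimension).** For every pair of known policy spaces,
$$R_T\le C\big((s+1)\Lambda T\big)^{2/3}.$$
Moreover, $R_T^B\ge T/6400$ whenever $(B+1)T^3\le cs$.

Efficient learning is therefore possible exactly when $s$ is polylogarithmic in $N_1N_2$. For example, a known set of linear classifiers in $\mathbb R^d$ has $s_1=O(d)$.

### 6.3 Arbitrary recommendations

Now let $\mathcal R$ and $A$ be arbitrary, and put $\lambda=\lceil\log_2|\mathcal R|\rceil$. Let $\mathfrak H_N$ contain all human types with at most $N$ policies on $\mathcal Z=\{-1,1\}^N$. By Theorem 4, a machine with short explanations can learn with every such human in time polynomial in $K$ and $\ln N$. The converse also holds.

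**Corollary 7 (Machines that can advise everyone).** Let $0<\varepsilon\le1/10$, $k_0=C(B+\lambda+\log_2K)\lambda^6T^3/\varepsilon^6$ and $N>2k_0$. If
$$R_T^B(\mathfrak M,\mathfrak H_N)<\frac{\varepsilon^2T}{64\lambda^2},$$
then $k_{\mathfrak M}(\varepsilon)\le\lambda k_0$.

The bound is polynomial in the number of bits of a recommendation. It therefore also applies to risk scores and highlighted images.

## 7 How fast can the two players learn?

One might hope to replace $T^{2/3}$ in Theorem 4 by $\sqrt T$. This is impossible if the dependence on $k$ and $\Lambda$ is to remain polynomial.

**Theorem 8 (The exponent $2/3$ is optimal).** For every sufficiently large $T$, there are known policy spaces and known marginals with $k(0)=O(\log T)$, $\Lambda=O(\log T)$ and
$$R_T\ge c\,(T/\log T)^{2/3}.$$

In the construction, half of the rounds check that the players use matching rules. The players cannot tell which rounds these are, so signalling costs reward.

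Finally, we turn to rich opaque classes. A policy space has *growth exponent* $p$ if, for every $m\ge1$, its restriction to any $m$ contexts contains at most $(10m)^p$ different policies. By the Sauer–Shelah lemma, VC dimension $d$ implies growth exponent $d$. Let $R_T(p)$ be the minimax regret when the players know only that both policy spaces have growth exponent $p$, maximized over the context spaces.

**Theorem 9 (Opacity leads to nonparametric rates).** For every fixed integer $p\ge2$, up to factors polylogarithmic in $T$,
$$R_T(p)=\tilde\Theta\big(T^{p/(p+1)}\big).$$
The lower bound holds even if $x_t=z_t$ in every round and both policy spaces have VC dimension at most $p+3$.

For VC dimension $d\ge5$, the regret thus lies between $T^{1-1/(d-2)}$ and $T^{1-1/(d+1)}$, up to logarithms. A single decision maker obtains $\tilde O(\sqrt{dT})$ (Beygelzimer et al., 2011). Opacity alone moves the dimension into the exponent.

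## 8 Related Literature

The closest work is Bordt and von Luxburg (2022), to whom the model and the question are due. Collina et al. (2025) give collaboration protocols for parties with different features under a weak learning condition. They show that this condition is necessary for approaches based on swap regret. Our necessity result covers all algorithms. Bedaywi et al. (2026) compute short, useful protocols when the distribution is known. In our problem a one-bit protocol always exists, and the difficulty is to learn it. Balcan et al. (2012) and Kane et al. (2019) study communication in learning when examples, rather than features, are divided between the parties.

Definition 1 is a distributional version of adjacency labels (Kannan et al., 1992) and of the weakly-universal simultaneous message protocols of Harms (2020). Kremer et al. (1999) connected VC dimension to one-way communication. For the communication complexity of universal features, see Hu et al. (2026). Sparse random structures were used against short labels by Hatami and Hatami (2022). Judging an explanation by whether it lets the recipient simulate the model is a familiar criterion (Doshi-Velez and Kim, 2017).

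Our proofs use several known ideas. The passage from a distinguisher to a learner through a next-bit predictor (Yao, 1982) and boosting follows Vadhan (2017) and Kothari and Livni (2018). What Theorem 3 adds is that an interactive protocol must supply such a distinguisher for one player alone, based on a short message that does not depend on the labels. The fallback rule uses specialist experts (Freund et al., 1997), as in multi-group learning (Tosh and Hsu, 2022). Lemma 12 uses the method of correcting the first disagreement from Barak et al. (2010).

## 9 Discussion

**Who has to be understood?** Either player will do. A black-box machine can be used efficiently by a human with simple reliance rules, however complicated her own judgement is. A machine that is meant to work with every human must be explainable itself.

**What kind of explanation?** Our notion concerns information. We do not show that the decoder is efficient, or that a person could apply it. This makes the necessity result stronger and the sufficiency result weaker.

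**Open problems.** The polynomials in Corollary 5 do not match. In particular, we do not settle the exact rate $\sqrt{TN_1\ln N_1}$ conjectured by Bordt and von Luxburg. Beyond binary recommendations and actions, we characterize only the machines that can work with every human. Assumptions on the rewards may allow efficient learning without explanations.

## References

- M.-F. Balcan, A. Blum, S. Fine and Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.
- B. Barak, M. Braverman, X. Chen and A. Rao. How to compress interactive communication. *STOC*, 2010.
- M. Bedaywi, S. Emmons, N. Haghtalab and S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.
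- S. Bordt and U. von Luxburg. A bandit model for human-machine decision making with private information and opacity. *AISTATS*, 2022.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth and M. Shi. Collaborative prediction: Tractable information aggregation via agreement. arXiv:2504.06075, 2025.
- F. Doshi-Velez and B. Kim. Towards a rigorous science of interpretable machine learning. arXiv:1702.08608, 2017.
- Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.
- N. Harms. Universal communication, universal graphs, and graph labeling. *ITCS*, 2020.
- H. Hatami and P. Hatami. The implicit graph conjecture is false. *FOCS*, 2022.
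- L. Hu, A. Jayant, P. Li, P. Okoroafor and A. Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.
- B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
- D. Kane, R. Livni, S. Moran and A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
- S. Kannan, M. Naor and S. Rudich. Implicit representation of graphs. *SIAM J. Discrete Math.*, 1992.
- P. Kothari and R. Livni. Agnostic learning by refuting. *ITCS*, 2018. arXiv:1709.03871.
- I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.
- A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.
- C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.
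- S. Vadhan. On learning vs. refutation. *COLT*, 2017.
- A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.

---

# Supplement

## A Proofs of the results in the main paper

### A.1 Proof of Proposition 2

*Part 1.* Let $\phi(u)$ list the values at $u$ of the distinct functions $b_\pi$. Let $\theta$ name a position in this list.

*Part 2.* The machine fixes such a representation of $\Pi_1$, in dimension $|\mathcal X|+N_1$. The seed consists of independent standard Gaussian vectors $G_1,\dots,G_k$. Put $\phi(x)=(\operatorname{sign}\langle G_l,\Phi(x)\rangle)_l$ and $\theta=(\operatorname{sign}\langle G_l,w_f\rangle)_l$. Each product $\theta_l\phi_l(x)$ independently equals $f(x)$ with probability at least $\frac12+\frac{\arcsin\kappa}{\pi}$. Decode by majority and apply Hoeffding's inequality.

*Part 3.* Let $E_1,\dots,E_s$ be the indicators of the events. Fix $\omega$, $S$ and optimal policy codes. Then $E_i$ can be predicted from $\phi(u)$ with some error probability $\varepsilon_i$, where $\mathbb E_{\omega,S}\,\varepsilon_i\le1/10$. Independence and Fano's inequality give
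$$k\ge I(E_1,\dots,E_s;\phi(u))\ge\sum_iI(E_i;\phi(u))\ge\sum_i\big(1-h_2(\varepsilon_i)\big),$$
where $h_2$ is the binary entropy. Average over $\omega,S$, and use concavity and $h_2(1/10)<1/2$. ∎

### A.2 Proof of Theorem 3

Put
$$\delta=\varepsilon/4,\qquad\gamma=\delta^2/(4T),\qquad J=(B+3)T .$$
The following definitions apply to either player.

A *task* $(\Pi,\mu,m)$ consists of a type and a function $m$ from contexts to $[-1,1]$ such that
$$\mathbb E_\mu m=0\qquad\text{and}\qquad\mathbb E_\mu[m\,b_\pi]\ge\delta\ \text{ for some }\pi\in\Pi .$$
A task generates independent pairs $(u_t,L_t)_{t\le T}$ with $u_t\sim\mu$, $L_t\in\{\pm1\}$ and $\mathbb E[L_t\mid u_t]=m(u_t)$.

A *probe* $\omega=(t,e,h)$ consists of a round $t\le T$, a function $e$ that maps $(\Pi,u_{1:T})$ to $\{0,1\}^J$, and a function $h:\{0,1\}^J\times\{\pm1\}^{t-1}\to\{\pm1\}$. Its *value* on a task is
$$\mathbb E\big[h\big(e(\Pi,u_{1:T}),L_{<t}\big)\,L_t\big].$$
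There are finitely many probes. A family is *predictable* if some distribution over probes has expected value at least $\gamma$ on every task. The theorem follows from the next two lemmas.

**Lemma 10.** If $R_T^B<\delta^2T/4$, then $\mathfrak M$ or $\mathfrak H$ is predictable.

*Proof.* Suppose that neither family is predictable.

**Step 1: Two hard priors.** Associate with each task its vector of values, indexed by the probes. If the convex hull of these vectors missed the open set $\{v:v_\omega<\gamma\text{ for all }\omega\}$, a separating hyperplane would show that the family is predictable. Hence each player $i$ has a finitely supported prior $\mathcal P_i$ over tasks under which every probe has average value less than $\gamma$.

**Step 2: Two experiments.** Draw the two tasks independently from $\mathcal P_1$ and $\mathcal P_2$. Independently generate their sequences $(x_t,L^1_t)_t$ and $(z_t,L^2_t)_t$. The reward is $Y_t(a)=1\{a=\xi_t\}$, where:

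- under $\mathbb P_1$, we set $\xi_t=L^1_tL^2_t$;
- under $\mathbb P_0$, the $\xi_t$ are uniform signs, independent of everything else.

Given the tasks, $\mathbb P_1$ is an admissible instance. Let $f$ and $g$ be policies that witness the two tasks. Their expected reward is
$$\tfrac12+\tfrac12\Big(\mathbb E[m_1]\,\mathbb E[m_2\alpha_g]+\mathbb E[m_1f]\,\mathbb E[m_2\beta_g]\Big)\ge\tfrac12+\tfrac{\delta^2}2 .\tag{1}$$
By assumption, some algorithm therefore has expected average reward at least $\frac12+\frac{\delta^2}4$ under $\mathbb P_1$. Fix all its random seeds so that this remains true. Under $\mathbb P_0$, its expected average reward is $\frac12$.

Let the transcript $\Gamma$ consist of all recommendations, actions, free bits and signs $\xi_t$. It has $J$ bits and determines the average reward, which lies in $[0,1]$. Consequently,
$$\mathrm{TV}(\mathbb P_0^\Gamma,\mathbb P_1^\Gamma)\ge\delta^2/4=T\gamma .\tag{2}$$

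**Step 3: Separating the players.** Fix a transcript $\tau$ with sign sequence $\xi$. Let $E_i(\tau)$ be the event that player $i$ makes the moves recorded in $\tau$ when fed the other moves and the rewards from $\tau$. This event depends only on that player's policy space and contexts. We have $\Gamma=\tau$ exactly when $E_1(\tau)$ and $E_2(\tau)$ hold and $\xi_{1:T}=\xi$.

Suppose that $\mathbb P_0(\tau)>0$, and let $p^i_\tau$ be the law of $L^i=L^i_{1:T}$ given $E_i(\tau)$. Under $\mathbb P_0$, this is also the law of $L^i$ given $\Gamma=\tau$. By independence,
$$\mathbb P_0(\tau)=\mathbb P(E_1)\,\mathbb P(E_2)\,2^{-T},\qquad\mathbb P_1(\tau)=\mathbb P(E_1)\,\mathbb P(E_2)\sum_{l\in\{\pm1\}^T}p^1_\tau(l)\,p^2_\tau(l\xi),$$
where $l\xi$ is the coordinatewise product.

For $a,b\ge0$ we have $ab\ge1-(1-a)_+-(1-b)_+$. Apply this to $a=2^Tp^1_\tau(l)$ and $b=2^Tp^2_\tau(l\xi)$, and average over $l$. With $U$ denoting the uniform law on $\{\pm1\}^T$, we obtain
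$$\frac{\mathbb P_1(\tau)}{\mathbb P_0(\tau)}\ge1-\mathrm{TV}(p^1_\tau,U)-\mathrm{TV}(p^2_\tau,U).$$
Therefore
$$\mathrm{TV}(\mathbb P_0^\Gamma,\mathbb P_1^\Gamma)=\mathbb E_0\Big(1-\frac{\mathbb P_1(\Gamma)}{\mathbb P_0(\Gamma)}\Big)_+\le\mathbb E_0\mathrm{TV}(p^1_\Gamma,U)+\mathbb E_0\mathrm{TV}(p^2_\Gamma,U).\tag{3}$$

**Step 4: Predicting the next label.** Replace the coordinates of $L^i$ by uniform signs one at a time, starting with the last. The triangle inequality gives
$$\mathbb E_0\mathrm{TV}(p^i_\Gamma,U)\le\frac12\sum_{t=1}^T\mathbb E_0\big|\mathbb E_0[L^i_t\mid\Gamma,L^i_{<t}]\big|=\frac12\sum_{t=1}^T\mathbb E_0\big[h_t(\Gamma,L^i_{<t})\,L^i_t\big],$$
where $h_t\in\{\pm1\}$ is the sign of the conditional expectation.

Now condition on $\xi_{1:T}$ and on the task and contexts of the other player. Under $\mathbb P_0$, this does not change the law of player $i$'s variables. It makes $\Gamma$ a fixed function of player $i$'s policy space and contexts. Each summand is thus an average of probe values under $\mathcal P_i$, and is less than $\gamma$. The right side of (3) is less than $T\gamma$, contradicting (2). ∎

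**Lemma 11.** A predictable family has a $4\delta$-explanation of length $Jn$, where $n=\lceil(\gamma\delta)^{-2}\rceil$.

*Proof.* Let $\nu$ be the distribution over probes. It depends only on the family. Fix a type $(\Pi,\mu)$ and a policy $\pi\in\Pi$, and write $b=b_\pi$.

**Step 1: Weak predictors.** Draw $\omega=(t,e,h)\sim\nu$ and $S\sim\mu^{T-1}$. Let $\phi_{\omega,S}(u)$ be the value of $e$ on $\Pi$ and the sequence obtained by inserting $u$ into $S$ at position $t$. A *hint* is a pair $\ell=(\sigma,l)\in\{\pm1\}\times\{\pm1\}^{t-1}$. It defines the predictor
$$H_{\omega,S,\ell}(u)=\sigma\,h\big(\phi_{\omega,S}(u),l\big).$$
Let $\mathcal K$ be the set of functions $u\mapsto\mathbb E\,H_{\omega,S,\ell}(u)$, as the conditional law of $\ell$ given $(\omega,S)$ varies. This set is convex and compact. It contains $0$, because $\sigma$ may be uniform.

If $(\Pi,\mu,m)$ is a task, choose $\sigma=1$ and let $l$ consist of the labels that the task generates for the first $t-1$ contexts of $S$. For the resulting $H\in\mathcal K$, the quantity $\mathbb E_\mu[mH]$ is the expected value of the probe. It is therefore at least $\gamma$.

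**Step 2: Combining them.** Let $\mathcal M=\{m:|m|\le1,\ \mathbb E_\mu m=0\}$. For every $m\in\mathcal M$, some $H\in\mathcal K$ satisfies
$$\mathbb E_\mu\big[m\,(b-H/\gamma)\big]\le\delta .$$
Indeed, if $\mathbb E_\mu[mb]<\delta$, take $H=0$. Otherwise $(\Pi,\mu,m)$ is a task, and Step 1 makes the left side at most $0$. By the minimax theorem, a single $H\in\mathcal K$ works for all $m\in\mathcal M$.

Let $b_0$ be a median of $b-H/\gamma$ under $\mu$. Take $m=\operatorname{sign}(b-H/\gamma-b_0)$, choosing its value on ties so that it has mean zero. Then
$$\mathbb E_\mu\big|b-b_0-H/\gamma\big|\le\delta .$$

**Step 3: Sampling.** Draw $n$ independent triples $(\omega_j,S_j,\ell_j)$ from the law that defines $H$, and let $\hat H$ be the average of their predictors. For every $u$ we have $\mathbb E|\hat H(u)-H(u)|\le n^{-1/2}\le\gamma\delta$. Hence
$$\mathbb E\,\mathbb E_\mu\big|b-b_0-\hat H/\gamma\big|\le2\delta .$$
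Round $b_0+\hat H(u)/\gamma$ to the nearest value in $\{\pm1\}$ for the machine, or in $\{-1,0,1\}$ for the human. An error requires a deviation of at least $1/2$, so it has probability at most $4\delta$.

**Step 4: The explanation.** The seed is $(\omega_j)_{j\le n}$, and $\phi(u)=(\phi_{\omega_j,S_j}(u))_{j\le n}$. This map has $Jn$ bits. It uses only the seed, $\Pi$ and $n(T-1)$ sampled contexts, and it does not depend on $\pi$.

The rounded value is a nondecreasing function of $\hat H(u)$, which has $n+1$ possible values. It is therefore specified by two thresholds. The code $\theta$ consists of these thresholds and the $n$ hints, which takes at most $Tn+2\lceil\log_2(n+2)\rceil\le Jn$ bits. The decoder computes $\hat H(u)$ from the seed, the hints and $\phi(u)$, and applies the thresholds. The best code is at least as good as the random one. ∎

Since $Jn=(B+3)T\lceil16T^2/\delta^6\rceil$, Theorem 3 follows. ∎

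### A.3 Proof of Theorem 4

We may assume $k\le T$. Put $n=\lceil(T/k)^{2/3}(k+\Lambda)^{1/3}\rceil$. The machine can send one bit per round through its recommendation, and the human through her action. Each round before the final phase adds at most $1$ to the regret.

**The machine explains.** Here $\mathcal R$ and $A$ are arbitrary.

1. The machine observes $k$ contexts and builds $\phi$.
2. For $n$ rounds, the human chooses uniformly random actions.
3. The machine sends $\phi(x_t)$ for these rounds.
4. The human chooses $(\theta,g)\in\{0,1\}^k\times\Pi_2$ to maximize
$$\frac Kn\sum_ty_t\,1\big\{a_t=g\big(\mathrm{Dec}_\omega(\theta,\phi(x_t)),z_t\big)\big\},$$
and sends $\theta$.
5. From then on, the machine recommends $\mathrm{Dec}_\omega(\theta,\phi(x))$ and the human uses $g$.

Given $\omega$ and $\phi$, step 4 uses unbiased estimates of the rewards of at most $2^kN_2$ candidates. By Hoeffding's inequality, the expected largest estimation error is at most $CK\sqrt{(k+\Lambda)/n}$. Apply Definition 1 to the optimal machine policy. It shows that the best candidate loses at most $\varepsilon$ per round in expectation. The regret is therefore at most
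$$2k+n(k+1)+\varepsilon T+CKT\sqrt{(k+\Lambda)/n},\tag{4}$$
which gives the claimed bound.

**The human explains.** Put $W=(Y(1)-Y(-1))/2$. Then $Y(a)$ equals $aW$ plus a term that does not depend on $a$. If $a_t$ is uniform, $w_t=a_ty_t$ has conditional mean $W_t$.

The human first plays uniformly for $n$ rounds and runs exponential weights on $\Pi_2$. Given the current weights $q_t$, she defines
$$\alpha_t(z)=\frac{\sum_gq_t(g)\,\alpha_g(z)}{\sum_gq_t(g)\,|\alpha_g(z)|}\in[-1,1],$$
with $0/0=0$. She assigns policy $g$ the gain
$$v_t(g)=w_t\big(\alpha_g(z_t)-|\alpha_g(z_t)|\,\alpha_t(z_t)\big)\in[-2,2].$$
By construction, $\sum_gq_t(g)v_t(g)=0$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives $\sum_tv_t(g)\le4\sqrt{(n/2)\ln N_2}$ for every $g$. The function $\alpha_t$ is determined before round $t$. Taking expectations, $\bar\alpha=\frac1n\sum_t\alpha_t$ therefore satisfies
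$$\mathbb E\,\mathbb E_{\mathcal D}\big[W\big(\alpha_g(z)-|\alpha_g(z)|\,\bar\alpha(z)\big)\big]\le C\sqrt{\Lambda/n}\qquad\text{for each }g\in\Pi_2.\tag{5}$$

Her fallback action is a random sign with mean $\bar\alpha(z)$. For a code $\theta$, let $g_\theta$ play $\mathrm{Dec}_\omega(\theta,\phi(z))\,r$ if the decoded value is nonzero, and the fallback action otherwise.

Consider an optimal pair $(f,g)$. Replacing its own decisions $\alpha_g$ by the fallback action loses exactly the left side of (5). Replacing $\beta_g$ by its best decoded version loses at most a further $\varepsilon$. So the best pair $(f,g_\theta)$ loses at most $\varepsilon+C\sqrt{\Lambda/n}$ per round in expectation.

Now run steps 1–5 with the roles of explainer and evaluator exchanged. For each exploration round, the human sends $\phi(z_t)$ and a draw of her fallback action. The machine evaluates all pairs $(f,g_\theta)$ and sends the best $\theta$. This takes $2n$ more rounds than before, so (4) holds up to constants. ∎

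### A.4 Proofs of the corollaries

*Corollary 5.* Rearrange Theorems 3 and 4. The last statement follows because Theorem 3 is linear in $B+1$, while Theorem 4 needs no free bits. ∎

*Corollary 6.* Player $i$ has at most $3N_i$ sets. By the Sauer–Shelah lemma, contexts have at most $(3N_i+1)^{s_i}$ different membership patterns. Since the policy space is known, $\phi$ can name the pattern and $\theta$ the policy. Hence $k(0)\le C(s+1)\Lambda$, and Theorem 4 gives the upper bound.

For the lower bound, put the uniform distribution on one point from each cell of a complete Venn diagram. Proposition 2, applied to each player, gives $k(1/10)\ge s/2$. Now apply Theorem 3 with $\varepsilon=1/10$. ∎

*Corollary 7.* Identify $\mathcal R$ with a subset of $\{\pm1\}^\lambda$. Identify two actions with $\pm1$, and treat all other actions as duplicates of $+1$. Fix a coordinate $i\le\lambda$. Consider the single human type with uniform $z$ and policies $g_j(r,z)=z_jr_i$ for $j\le N$.

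Supplement A.2 uses binary recommendations and actions only for formula (1) and for the transcript length. Here (1) holds with $b_f(x)=f(x)_i$ in place of $f$, with $\beta_{g_j}(z)=z_j$ and with $\alpha_{g_j}=0$. The transcript has $J=(B+\lambda+\lceil\log_2K\rceil+1)T$ bits.

The same proof therefore gives an $(\varepsilon/\lambda)$-explanation of length at most $k_0$, either for the functions $z_j$ or for the $i$-th coordinates of the machine policies. Proposition 2 excludes the first case, because $N>2k_0$. Concatenate the explanations of the $\lambda$ coordinates and apply a union bound. ∎

### A.5 Tools for the lower bounds on the rate

We use two published results on two-party communication with public coins.

**Fact 1** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Two parties hold sets $S_1,S_2\subseteq\{1,\dots,N\}$. Distinguishing $|S_1\cap S_2|=0$ from $|S_1\cap S_2|=1$, with error at most $1/3$ on every such input, requires $\Omega(N)$ bits.

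**Fact 2** (Hadar et al., 2019, inequality (10)). Two parties hold the two components of any number of independent pairs of uniform signs with correlation $\rho$. If they exchange $b$ bits, the laws of the transcript satisfy $\mathrm{KL}(P^\rho\|P^0)\le\rho^2b$. By Pinsker's inequality, distinguishing $\rho=\Delta$ from $\rho=0$ with error at most $1/3$ requires $\Omega(\Delta^{-2})$ bits. Public coins are handled by conditioning on them.

Consider a process with outcomes $(r_t,a_t)\in\{\pm1\}^2$ for $t\le T$. The first party determines $r_t$ from its input, the coins and the earlier outcomes. From the same data, it forms a guess of $a_t$. The second party uses its own input, the coins and the earlier outcomes to determine a response map $r_t\mapsto a_t$ and a guess of $r_t$. A round is a *surprise* if either guess is wrong.

**Lemma 12.** For $Q\ge1$, there is a protocol with $O(Q\log^2T)$ bits that does the following with probability at least $0.99$. If there are more than $Q$ surprises, it reports this. Otherwise it outputs all outcomes.

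*Proof.* Suppose that both parties know the outcomes up to some round. Each continues the process alone to the end, pretending that its guesses are right. The two sequences agree with the truth before the next surprise, and differ from each other at that surprise.

Binary search finds the first difference, or confirms that there is none, with $O(\log T)$ equality tests on prefixes. Two more bits reveal the true outcome of that round. At most $\min\{Q,T\}+1$ searches are needed. Using $O(\log T)$ random parities per test makes the total error probability at most $0.01$. ∎

### A.6 Proof of Theorem 8

**The instances.** Let $n=\lceil2\log_2T\rceil$ and $N=2^n$. For $i,u\in\mathbb F_2^n$, put $\chi_i(u)=(-1)^{i\cdot u}$. The machine sees $(u,\sigma)\in\mathbb F_2^n\times\{\pm1\}$, and the human sees $v\in\mathbb F_2^n$. The policies are
$$f_i(u,\sigma)=\sigma\chi_i(u),\qquad g_i(r,v)=r\chi_i(v).$$
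Sending the context itself shows that $k(0)\le n+1$.

For $I\ne0$ and $\rho\in[0,1]$, define $\mathcal D_{I,\rho}$ as follows. The pair $(u,\sigma)$ is uniform, and the reward is $1\{a=\xi\}$. Each round is of one of two equally likely kinds.

- In a *check round*, $v=u$ and $\xi=\sigma$.
- In a *signal round*, $v$ is independent and uniform, and $\xi$ is a sign with conditional mean $\rho\,\sigma\chi_I(u)\chi_I(v)$.

Both marginals are uniform. The pair $(f_I,g_I)$ has expected reward $\frac34+\frac\rho4$, and no decision rule does better.

Put $\Delta=(T\log^2T)^{-1/3}$ and $R=c_0\Delta T$ for a small constant $c_0$. Suppose that an algorithm has regret at most $R$ on all these instances. We use it to contradict Fact 2.

**The simulation.** The parties hold signs $\zeta_t$ and $\zeta'_t$ with correlation $\rho\in\{0,\Delta\}$. Public coins supply a uniform $I\ne0$, the algorithm's seeds, and independent rounds $(u^0_t,\sigma_t,v^0_t,\xi_t)$ from $\mathcal D_{I,0}$, together with their kinds.

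Given the history, let $F_t(u)$ be the map $\sigma\mapsto r$ that the machine would use at $u$. Let $G_t(v)$ be the map $r\mapsto a$ that the human would use at $v$. Each has four possible values.

In a check round, the parties use the contexts $u_t=u_t^0$ and $v_t=v_t^0$. In a signal round, they proceed as follows, using independent fresh coins.

- The first party draws $u_t$ uniformly from $\{\chi_I=\zeta_t\}$, coupled with $u^0_t$ so that $F_t(u_t)=F_t(u^0_t)$ is as likely as possible.
- The second party draws $v_t$ uniformly from $\{\chi_I=\zeta'_t\xi_t\sigma_t\}$, coupled in the same way with $v^0_t$ with respect to $G_t$.

Given the past and the four signs, $u_t$ and $v_t$ are then independent and uniform on their respective sets. Moreover, $\xi_t\sigma_t\chi_I(u_t)\chi_I(v_t)=\zeta_t\zeta'_t$. Hence the simulated rounds have exactly the law $\mathcal D_{I,\rho}$.

The first party guesses that $a_t=F_t(v^0_t)(r_t)$. The second guesses that $r_t=G_t(u^0_t)(\sigma_t)$.

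**Few surprises when $\rho=0$.** In this case $F_t$ and $G_t$ are independent of $I$. The first coupling fails with probability
$$\tfrac12\sum_\varphi\big|\mathbb E_u[1\{F_t(u)=\varphi\}\,\chi_I(u)]\big|,$$
where $\varphi$ ranges over the four maps. By Parseval's identity and Cauchy–Schwarz, the average over $I$ is at most $(N-1)^{-1/2}$. The same holds for the second coupling.

Call $u$ *good* if $G_t(u)\circ F_t(u)$ is the identity. Both maps are then bijections of $\{\pm1\}$, and they are equal. If $u^0_t$ and $v^0_t$ are good and both couplings succeed, both guesses are right.

Let $e_t$ be the error probability in round $t$, given that it is a check round. The expected fraction of points that are not good is at most $2e_t$. The regret is $\frac12\sum_te_t$. The expected number of surprises is therefore at most
$$4\sum_te_t+\frac{2T}{\sqrt{N-1}}\le8R+3 .$$

**The test.** Apply Lemma 12 with $Q=100(8R+3)$. Output "$\rho=\Delta$" if there are more than $Q$ surprises or if the total reward is at least $\frac34T+\frac18\Delta T$.

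The total reward differs from the sum of its conditional means by a martingale of variance at most $T/4$. Since $\Delta^2T\to\infty$, this difference is below $\Delta T/16$ in absolute value with probability $1-o(1)$.

If $\rho=0$, every conditional mean is at most $\frac34$. With Markov's inequality for the surprises, the test errs with probability at most $0.02+o(1)$.

If $\rho=\Delta$, the sum of the conditional means falls short of $\frac34T+\frac14\Delta T$ by a nonnegative amount with expectation at most $R$. The shortfall exceeds $\Delta T/16$ with probability at most $16c_0$. The test errs with probability at most $0.01+16c_0+o(1)$.

The test uses $O(R\log^2T)=O(c_0\Delta^{-2})$ bits. For small $c_0$, this contradicts Fact 2. Hence $R_T\ge c_0\Delta T=c_0(T/\log T)^{2/3}$. ∎

### A.7 Proof of Theorem 9

#### A.7.1 Upper bound

Put $\varepsilon=T^{-1/(p+1)}$, $n=\lceil\varepsilon^{-2}\rceil$ and $l^*=\lceil\log_2(1/\varepsilon)\rceil$. The human plays uniformly for $n$ rounds. With $w_t=a_ty_t$, define
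$$\hat V(f,g)=\frac1n\sum_{t=1}^nw_t\big(\alpha_g(z_t)+\beta_g(z_t)f(x_t)\big).$$
Up to an additive constant that is common to all pairs, this is an unbiased estimate of the reward of $(f,g)$. The pairs have at most $(10n)^{2p}$ behaviours on any $n$ rounds. By symmetrization and Massart's finite class lemma, the expected largest estimation error is $\tilde O(\varepsilon)$. It remains to maximize $\hat V$ up to $\tilde O(\varepsilon)$, which we do by chaining.

Let $F$ be the set of vectors $(f(x_t))_{t\le n}$. For $0\le l\le l^*$, let $F_l\subseteq F$ be a maximal set with pairwise Hamming distances greater than $2^{-l}n$. Every vector in $F$ is within distance $2^{-l}n$ of $F_l$.

Since $|F|\le(10n)^p$, a union bound shows that $O(2^lp\log n)$ random coordinates separate all members of $F_l$ with positive probability. The growth bound on these coordinates gives $|F_l|=\tilde O(2^{lp})$.

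The machine sends the single vector of $F_0$ in full. For each $l\ge1$ and $v\in F_l$, it chooses a parent $v'\in F_{l-1}$ within distance $2^{1-l}n$. It sends the index of the parent and the distance. If $v\ne v'$, it also sends $\lceil Cp\,4^{-l}\varepsilon^{-2}\log n\rceil$ independent uniform coordinates at which the two differ, with the values of $v$ there.

For every $g$, each such coordinate gives the human an unbiased estimate of
$$\frac1n\sum_tw_t\,\beta_g(z_t)\,(v_t-v'_t),$$
of absolute value at most $2^{2-l}$. There are at most $l^*(10n)^{2p}$ different quantities to estimate. By Hoeffding's inequality, all are estimated within $\varepsilon$ with probability at least $1-1/n$.

Summing along parents, the human knows $\hat V$ within $l^*\varepsilon$ on $F_{l^*}\times\Pi_2$. She picks the best pair and sends the index of its vector. The machine then uses a policy with that vector, and the pair loses $\tilde O(\varepsilon)$ per round in expectation. Since $p\ge2$, the number of preliminary rounds is
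$$2n+\sum_{l\le l^*}\tilde O\big(2^{lp}(1+4^{-l}\varepsilon^{-2})\big)=\tilde O(\varepsilon^{-p}).$$
The regret is $\tilde O(\varepsilon^{-p}+\varepsilon T)=\tilde O(T^{p/(p+1)})$. ∎

#### A.7.2 Lower bound

Let $T$ be large, and let $C_1$ be a large constant. Put
$$q=\big\lceil(C_1T\log^2T)^{1/(p+1)}\big\rceil,\qquad N=q^p,\qquad M=q^{3p+3}\ge T^3 .$$
Suppose that an algorithm has regret at most $R=c_0T/q$ on all instances described in the theorem, where $c_0$ is a small constant. We use it to contradict Fact 1.

**The instances.** Both players see the same uniform context $u\in\{1,\dots,M\}$. Public coins supply the following independent variables for each $u$:

- a uniform sign $\sigma(u)$, and a sign $\eta(u)$ that equals $1$ with probability $3/4$;
- for each index $i\le N$, whether $i$ is *active* at $u$, which has probability $1/q$;
- for each $i\le N$, three uniform signs $P_i(u),P'_i(u),P''_i(u)$.

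The parties hold sets $S_1$ and $S_2$. Where $i$ is inactive, put $X_i(u)=Z_i(u)=1$. Where it is active, put
$$X_i=\begin{cases}P_i&i\in S_1,\\P'_i&i\notin S_1,\end{cases}\qquad Z_i=\begin{cases}P_i\,\eta&i\in S_2,\\P''_i&i\notin S_2.\end{cases}$$
The policies are $f_i(u)=\sigma(u)X_i(u)$ and $g_i(r,u)=rZ_i(u)$, together with the defaults $f_0=\sigma$ and $g_0(r,u)=r$. The reward is $1\{a=\sigma(u)\eta(u)\}$. Each party can construct its own policy space.

Averaged over the coins, the default pair has reward $\frac34$. If the sets are disjoint, the table $\eta$ is independent of the pair of policy spaces. If $S_1\cap S_2=\{I\}$, then $X_IZ_I=\eta$ wherever $I$ is active, so $(f_I,g_I)$ has average reward $\frac34+\frac1{4q}$. At contexts where $I$ is inactive, $\eta$ remains independent of the policy spaces.

**Growth exponent.** Fix $m\le q$ contexts. The number of indices that are active at more than $p$ of them is binomial, with mean at most $N(m/q)^{p+1}=m^{p+1}/q$. By the Chernoff bound, it reaches $20pm^p$ with probability at most
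$$\Big(\frac m{eq}\Big)^{20pm^p}\le q^{-20pm}.$$
Here we used $p\ge2$ and $(m/(eq))^m\le1/q$ for $1\le m\le q$. There are at most $M^m\le q^{5pm}$ choices of contexts. Summing over $m$, the failure probability is at most $2q^{-15p}$.

All remaining policies differ from the default on at most $p$ of the contexts. So each player has at most $(m+1)^p+20pm^p\le(10m)^p$ behaviours. For $m>q$, the bound follows from $N+1\le(10m)^p$.

**VC dimension.** A set shattered by $\Pi_2$ cannot contain both $(1,u)$ and $(-1,u)$. So if either space shatters $m=p+4$ points, these involve $m$ distinct contexts. Each subset $S$ of these contexts with $|S|>p$ then needs its own index that is active on all of $S$. For fixed contexts, this has probability at most
$$\prod_{|S|>p}Nq^{-|S|}=q^{-\Sigma},\qquad\Sigma=\binom m3+2\binom m2+3m+4 .$$
For integer $p$,
$$\Sigma-(3p+3)m=\frac{m(p^2-7p+24)}6+4\ge2m+4 .$$
After a union bound over the contexts, the failure probability is at most $q^{-2p-12}$.

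Both properties therefore hold with probability at least $1-1/T$. Extend the algorithm arbitrarily to other policy spaces. Its regret, averaged over the coins, is at most $R+1$.

**The simulation.** The contexts $u_t$ and the algorithm's seeds are public. The expected number of rounds with a repeated context is at most $T^2/M\le1/T$.

Let $G_t$ be the human's response map in round $t$. The first party guesses $a_t=\sigma(u_t)$. The second guesses a recommendation that $G_t$ maps to $\sigma(u_t)$, or an arbitrary one if none exists. Let $D$ be the number of rounds with $a_t\ne\sigma(u_t)$. Each of these rounds is a surprise. Any other surprise requires $G_t$ to be constantly equal to $\sigma(u_t)$.

**Disjoint sets give few surprises.** At a new context, $\eta(u_t)$ is independent of $a_t\sigma(u_t)$. The expected reward is $\frac34$ if $a_t=\sigma(u_t)$, and $\frac14$ otherwise. Comparing with the default pair gives $\mathbb ED\le2R+O(1)$.

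To count the constant response maps, put $\alpha_t=(G_t(1)+G_t(-1))/2$. Condition on $\Pi_2$, the seeds and the earlier contexts. The table $\sigma$ is still uniform. As a function of $u_t$, the quantity $\alpha_t$ is one of at most $8^T$ functions, indexed by the earlier recommendations, actions and rewards. Massart's lemma gives
$$\mathbb E[\alpha_t\,\sigma(u_t)]\le\sqrt{2T\ln8/M}\le3/T .$$
Hence the expected number of rounds with $G_t\equiv\sigma(u_t)$ exceeds the expected number with $G_t\equiv-\sigma(u_t)$ by at most $3$. The latter rounds are counted by $D$. The expected number of surprises is therefore at most $2\,\mathbb ED+3\le4R+O(1)$. It exceeds $T/(8q)$ with probability at most $32c_0+o(1)$.

**Intersecting sets give many surprises.** At a new context where $I$ is inactive, the expected reward is at most $\frac34$. Let $D'$ be the number of rounds with reward $0$ in which $I$ is active. The expected total reward is then at most $(\frac34+\frac1{4q})T-\mathbb ED'+1$. Comparing with $(f_I,g_I)$ gives $\mathbb ED'\le R+2$. Thus $D'\le T/(16q)$ with probability at least $1-16c_0-o(1)$.

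Given that no context repeats, the number of rounds with $I$ active and $\eta(u_t)=-1$ is binomial with mean $T/(4q)\to\infty$. It exceeds $3T/(16q)$ with probability $1-o(1)$. Each such round is counted by $D$ or by $D'$. Hence $D>T/(8q)$ with probability at least $1-16c_0-o(1)$.

**Conclusion.** Apply Lemma 12 with $Q=T/(8q)$, and declare that the sets intersect if there are more than $Q$ surprises. For small $c_0$, the error probability is below $1/3$. The protocol uses
$$O\big((T/q)\log^2T\big)=O(N/C_1)$$
bits, which contradicts Fact 1 when $C_1$ is large. Therefore $R_T(p)\ge c_0T/q=\tilde\Omega(T^{p/(p+1)})$. ∎
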